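\documentclass[11pt]{article}
\usepackage[a4paper,vmargin=3cm,hmargin=3.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Tight Efficiency Guarantee\\ for $\alpha$-Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-sided market in which the two members of each compatible pair value one another within a factor of $1/\mu$, where $\mu\in(0,1]$. For $\alpha\in(0,1]$, a matching is \emph{$\alpha$-stable} if no two agents can both gain more than a factor of $1/\alpha$ by pairing up. Fernandez Abad, Klumper and Sch\"afer proved that their $\alpha$-Boosting algorithm finds an $\alpha$-stable matching with at least $\min\{1,\mu/(\alpha(\mu+1))\}$ times the optimal social welfare, and that this is best possible. We give a simpler proof of their theorem. We show that each pair of the optimal matching used by the algorithm retains this fraction of its own welfare, and then sum over the pairs. This one inequality replaces both the exchange argument and the charging scheme of the original proof. As a by-product, the tight example extends to a short reduction: with ties allowed, maximizing welfare over $\alpha$-stable matchings is NP-hard for all fixed rational $\alpha,\mu\in(0,1]$ with $\alpha>\mu/(\mu+1)$.
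\end{abstract}

\section{Introduction}

Every two-sided market has a stable matching \citep{GS62}. When agents attach numerical values to their partners, however, all stable matchings may have low social welfare. One remedy, studied by \citet{ADN13}, is to ask only for \emph{$\alpha$-stability}, under which a pair deviates only if both members gain more than a factor of $1/\alpha$.

The welfare that this recovers depends on how unevenly a pair can split its joint value. Suppose that the two valuations of each compatible pair are within a factor of $1/\mu$ of each other. Each member then receives at least a fraction
\[
c:=\frac{\mu}{\mu+1}
\]
of the joint value. Figure~\ref{fig:path} shows the basic obstacle. The two outer pairs have total welfare $2$. But once $t>c/\alpha$, the two inner agents leave them for each other, and the welfare becomes $2t$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=3]
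\draw[thick] (0,0)--(1,0) node[pos=.2,above]{$1-c$} node[pos=.85,above]{$c$};
\draw[thick] (1,0)--(2,0) node[pos=.15,above]{$t$} node[pos=.85,above]{$t$};
\draw[thick] (2,0)--(3,0) node[pos=.15,above]{$c$} node[pos=.8,above]{$1-c$};
\foreach \p/\lab in {0/i_1,1/j_1,2/i_2,3/j_2}
  \node[circle,fill,inner sep=1.6pt,label=below:$\lab$] at (\p,0) {};
\end{tikzpicture}
\caption{The example of \citet{FKS26}, rescaled. Each label is the value of the edge to the nearer agent.}
\label{fig:path}
\end{figure}

The main theorem of \citet[Theorem~1]{FKS26} says that this example is the worst one. Their algorithm, \emph{$\alpha$-Boosting}, multiplies the valuations on an optimal matching $M^*$ by $1/\alpha$ and computes a stable matching $M$ of the resulting market. They show that $M$ is $\alpha$-stable and has at least $\min\{1,c/\alpha\}$ times the optimal welfare.

Their proof of the welfare bound has two parts. For $\alpha\le c$, an exchange argument shows that $M^*$ is already $\alpha$-stable. For $\alpha>c$, they construct a map that charges the edges of $M^*$ to edges of $M$. They obtain separate ratios for common edges, edges charged once and edges charged twice, and then compare the three.

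\subsection{Our Contributions}

\begin{enumerate}
\item \emph{A Simpler Analysis of $\alpha$-Boosting:}
We reprove the theorem for the same algorithm and all $\alpha,\mu\in(0,1]$, allowing ties and incomplete lists (Section~\ref{sec:boost}, Theorem~\ref{thm:main}). The idea is that a pair of $M^*$ either stays together and keeps all of its welfare, or has a member who alone earns at least $c/\alpha$ times that welfare. Since the pairs are disjoint, no agent is counted twice. We therefore need no exchange argument, no charging map and no distinction between the two ranges of $\alpha$. The simplification lies in this welfare bound. The stability check and the tight example are those of the original paper, written more compactly.

\item \emph{Hardness from the Tight Example:}
Replacing the middle edge of Figure~\ref{fig:path} by a bipartite graph, we show that computing an $\alpha$-stable matching of maximum welfare is NP-hard for all fixed rational $\mu\in(0,1]$ and $\alpha\in(c,1]$, with ties allowed (Section~\ref{sec:hard}, Theorem~\ref{thm:hard}). \citet{FKS26} proved hardness for $\alpha\in(\frac{n-1}{n},1)$, with $n$ agents per side, and asked about the whole interval $(c,1)$. The proof of Theorem~\ref{thm:main} does not use this result.
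\end{enumerate}

\subsection{Related Work}

\citet{ADN13} obtained the guarantee for symmetric valuations ($\mu=1$) with a different algorithm. For exact stability ($\alpha=1$), the tight ratio $c$ appears in \citet[Theorem~7]{ABH12}. Boosting a chosen matching within deferred acceptance goes back to the mechanism of \citet{CKST24} for assignment with predictions.

Summing the utilities of agents over the edges of an optimal matching is a standard technique, namely weak duality for the assignment problem. \citet[Proposition~2]{FKS26} use a sum of this kind to show that every $\alpha$-stable matching has at least $\alpha c$ times the optimal welfare. Applying their bound for stable matchings to the boosted market gives only the ratio $c$, because undoing the boost loses a factor of $\alpha$. Our observation is that this loss disappears when pairs are treated one at a time: boosting overstates the utility only of agents who keep their partner in $M^*$, and these agents have lost nothing.

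\citet{MIIMM02} used maximal matching problems to prove hardness for stable matching with ties, and our reduction follows this approach. \citet{DMS16} proved that finding a greedy matching of maximum weight in a bipartite graph is NP-hard, which corresponds to $\alpha=\mu=1$ with incomplete lists.

\section{Preliminaries}

\paragraph{Stable Matching with Cardinal Preferences.}
An \emph{instance} is a bipartite graph $(L\cup R,E)$ with $|L|=|R|=n$, whose edges are the compatible pairs, together with a valuation $u_x(e)>0$ for each edge $e$ and each endpoint $x$ of $e$. Ties are allowed, and the graph need not be complete. For $e=(i,j)$, the values $u_i(e)$ and $u_j(e)$ are the $v_{ij}$ and $w_{ji}$ of \citet{FKS26}. The \emph{utility} $u_x(M)$ of an agent $x$ in a matching $M$ is the value to $x$ of its edge in $M$, or $0$ if $x$ is unmatched.

\begin{definition}[$\alpha$-Stability]
Let $\alpha\in(0,1]$. An edge $e$ is \emph{$\alpha$-blocking} for $M$ if $u_x(M)<\alpha u_x(e)$ at both endpoints $x$ of $e$. A matching without such edges is \emph{$\alpha$-stable}. \emph{Stable} means $1$-stable.
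\end{definition}

\paragraph{Benchmark.}
The \emph{social welfare} of an edge $e=(i,j)$ is $SW(e)=u_i(e)+u_j(e)$, and that of a matching is
\[
SW(M)=\sum_{e\in M}SW(e)=\sum_{x\in L\cup R}u_x(M).
\]
A matching is \emph{optimal} if it maximizes $SW$ over all matchings.

\paragraph{$\mu$-Bounded Valuations.}
For $\mu\in(0,1]$, an instance is \emph{$\mu$-bounded} if $u_i(e)/u_j(e)\in[\mu,1/\mu]$ on every edge $e=(i,j)$. Equivalently, with $c=\mu/(\mu+1)\le\frac12$,
\begin{equation}\label{eq:share}
u_x(e)\ge c\cdot SW(e)\qquad\text{for every edge $e$ and each endpoint $x$ of $e$.}
\end{equation}

\paragraph{Computing Matchings.}
We use two classical facts. An optimal matching can be found in polynomial time by the Hungarian method \citep{K55}. The Gale--Shapley algorithm for incomplete lists, with ties broken arbitrarily, finds a stable matching of any instance in polynomial time \citep{GS62,GI89}. In statements about running time, all numbers are rational.

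\section{Stability--Efficiency Tradeoff}

We first verify the example from the introduction, which limits the guarantee of any algorithm.

\begin{proposition}[\citealp{FKS26}]\label{prop:tight}
Let $\mu\in(0,1]$, $\alpha\in(c,1]$ and $t\in(c/\alpha,1)$. There is a $\mu$-bounded instance in which every $\alpha$-stable matching has at most $t$ times the optimal welfare.
\end{proposition}

\begin{proof}
The instance in Figure~\ref{fig:path} is $\mu$-bounded, since $c/(1-c)=\mu$. A matching without the middle edge gives each inner agent at most $c<\alpha t$, so the middle edge is $\alpha$-blocking. Hence an $\alpha$-stable matching consists of the middle edge alone and has welfare $2t$, while the two outer edges have total welfare $2$.
\end{proof}

\section{Computing $\alpha$-Stable Matchings}\label{sec:boost}

\paragraph{$\alpha$-Boosting Algorithm \citep{FKS26}.}
Compute an optimal matching $M^*$, and output it if it is $\alpha$-stable. Otherwise, output the Gale--Shapley matching for the \emph{boosted} valuations
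\[
u'_x(e)=\begin{cases}u_x(e)/\alpha,&\text{if }e\in M^*,\\ u_x(e),&\text{otherwise.}\end{cases}
\]
Each step takes polynomial time.

\begin{theorem}[\citealp{FKS26}]\label{thm:main}
Let $\alpha,\mu\in(0,1]$ and
\[
f=\min\Bigl\{1,\frac{c}{\alpha}\Bigr\}=\min\Bigl\{1,\frac1\alpha\cdot\frac{\mu}{\mu+1}\Bigr\}.
\]
On every $\mu$-bounded instance, the output $M$ of $\alpha$-Boosting is $\alpha$-stable and satisfies $SW(M)\ge f\cdot SW(M^*)$. No algorithm that outputs $\alpha$-stable matchings guarantees a larger factor on these instances.
\end{theorem}

\begin{proof}
If $M^*$ is $\alpha$-stable, then $M=M^*$ has both properties. Otherwise $M$ is stable for $u'$, so every edge $e$ has an endpoint $x$ with $u'_x(M)\ge u'_x(e)$. Since $u\le u'\le u/\alpha$, this endpoint has $u_x(M)\ge\alpha u_x(e)$. Thus $M$ is $\alpha$-stable.

We claim that
\begin{equation}\label{eq:pair}
u_i(M)+u_j(M)\ge f\cdot SW(e)\qquad\text{for every }e=(i,j)\in M^*.
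\end{equation}
If $e\in M$, the left side equals $SW(e)$. If $e\notin M$, take the endpoint $x$ above. The only boosted edge at $x$ is $e$, so by \eqref{eq:share},
\[
u_x(M)=u'_x(M)\ge u'_x(e)=\frac{u_x(e)}{\alpha}\ge\frac c\alpha\cdot SW(e).
\]
This proves \eqref{eq:pair}. The edges of $M^*$ are disjoint and utilities are non-negative, so summing \eqref{eq:pair} gives $SW(M)\ge f\cdot SW(M^*)$.

Finally, no guarantee can exceed $1$. If $f<1$, Proposition~\ref{prop:tight} with $t\downarrow f$ rules out any guarantee above $f$.
\end{proof}

The proof of \eqref{eq:pair} does not use the optimality of $M^*$. Hence boosting \emph{any} matching of a $\mu$-bounded instance yields an $\alpha$-stable matching in which each of the original pairs jointly retains at least a fraction $f$ of its welfare.

\section{Hardness of Optimal $\alpha$-Stable Matchings}\label{sec:hard}

For $\alpha\le c$, Theorem~\ref{thm:main} gives an $\alpha$-stable matching of maximum welfare in polynomial time. For larger $\alpha$, we reduce from the following problem, which is NP-complete \citep{YG80}.

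\smallskip\noindent
\textsc{Minimum Maximal Matching}: Given a bipartite graph $G=(V,F)$ and an integer $k$, does $G$ have an inclusion-wise maximal matching with at most $k$ edges?

\begin{theorem}\label{thm:hard}
Fix rational $\mu\in(0,1]$ and $\alpha\in(c,1]$. Given a $\mu$-bounded instance, with ties allowed, and a number $\omega$, it is NP-complete to decide whether some $\alpha$-stable matching has welfare at least $\omega$. This holds even for complete preference lists.
\end{theorem}

\begin{proof}
Membership in NP is clear. Fix rationals $t$ and $\delta$ with
\[
c/\alpha<t<1\qquad\text{and}\qquad 0<\delta<\min\{\alpha c,\,1-t\}.
\]
Given $G$, add for each $x\in V$ a new agent $\bar x$ on the side opposite to $x$. Both sides now have $n=|V|$ agents. Each edge of $G$ is worth $t$ to both endpoints. The edge $x\bar x$ is worth $c$ to $x$ and $1-c$ to $\bar x$. Every other pair from opposite sides is worth $\delta$ to both members. This instance is complete and $\mu$-bounded.

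We claim that $M$ is $\alpha$-stable if and only if
\begin{enumerate}
\item[(a)] $M$ is perfect,
\item[(b)] $N=M\cap F$ is a maximal matching of $G$, and
\item[(c)] every $x\in V$ not covered by $N$ is matched to $\bar x$.
\end{enumerate}
Let $M$ be $\alpha$-stable. Two unmatched agents on opposite sides would be $\alpha$-blocking, which gives (a). A vertex $x\in V$ not covered by $N$ has utility at most $c<\alpha t$, so no edge of $G$ joins two such vertices, which gives (b). If such an $x$ were not matched to $\bar x$, both would have utility $\delta<\alpha c\le\alpha(1-c)$ and $x\bar x$ would be $\alpha$-blocking, which gives (c). Conversely, under (a)--(c), every edge of $G$ has an endpoint of utility $t$, every $x\in V$ has utility at least $c$, and every agent has utility at least $\delta$. So none of the three kinds of edges can be $\alpha$-blocking.

Every maximal matching $N$ of $G$ arises in this way: add $x\bar x$ for each uncovered $x$, and $\bar x\bar y$ for each $xy\in N$. Moreover, a matching satisfying (a)--(c) has $|N|$ edges of $G$, $n-2|N|$ edges of the form $x\bar x$, and $|N|$ other edges. Its welfare is therefore
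\[
SW(M)=n-2(1-t-\delta)|N|.
\]
As $1-t-\delta>0$, setting $\omega=n-2(1-t-\delta)k$ completes the reduction.
\end{proof}

For $\mu=1$, the values $t=\frac23$ and $\delta=\frac14$ work for all $\alpha\in(\frac34,1]$ at once. Taking $n\ge4$, the reduction thus also covers the range $\alpha\in(\frac{n-1}{n},1)$ of \citet[Theorem~2]{FKS26}. Our instances have ties, so the case $\alpha=1$ is consistent with the known tractability for strict preferences \citep{GI89}.

\section{Conclusion and Future Work}

The welfare guarantee of $\alpha$-Boosting on $\mu$-bounded instances is the sum of the inequalities~\eqref{eq:pair}, each of which concerns only two agents. Their proof uses the two sides of the market only to obtain a stable matching for the boosted valuations. It would be interesting to know what can be guaranteed in non-bipartite markets, where such a matching may not exist. We also leave open the question of \citet{FKS26} of how well the best $\alpha$-stable matching can be approximated when $\alpha>c$.

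\end{document}
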